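# A short convergence proof for the computation of the pseudospectral abscissa of nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Meerbergen, Mengi, Michiels and Van Beeumen for their local search for the pseudospectral abscissa. The assumptions are those on which their analysis rests: the pseudospectrum is bounded in every right half-plane, and an upper bound on the Hessian of the constraint function holds almost everywhere. An example shows that a bound only at the points where the smallest singular value is simple would not suffice. The proof consists of one lemma and one identity. The lemma obtains the quadratic over-estimators from Fatou's lemma, without tracking eigenvalue curves. The identity splits the gain of each step into two non-negative terms, which control the two errors that must tend to zero. The errors are in fact summable, and the smallest singular value may be multiple at the iterates.

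*Keywords:* pseudospectra; nonlinear eigenvalue problem; nonsmooth optimization; semiconcave functions; moving balls method.

## 1. Introduction

Let an eigenvalue problem be given by

$$F(z)v=0,\qquad F(z)=\sum_{j=0}^m f_j(z)A_j, \tag{1.1}$$

with analytic scalar functions $f_j$ and matrices $A_j\in\mathbb C^{n\times n}$. Its pseudospectral abscissa records how far to the right the eigenvalues can be moved by perturbations of the $A_j$ of a given size. It is a standard measure of robust stability.

Meerbergen, Mengi, Michiels & Van Beeumen (2017), cited below as MMMV, compute this quantity by an iteration that places a disk inside the pseudospectrum and moves to the rightmost point of the disk. Their convergence theorem (MMMV, Theorem 2.6) says that, under nondegeneracy conditions, the iterates satisfy the first-order optimality conditions asymptotically. We prove this theorem from first principles, together with the over-estimation property on which it depends.

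### 1.1 Formal setting

We identify $\mathbb C$ with $\mathbb R^2$, put $e:=(1,0)$ and write $\|\cdot\|$ for the Euclidean norm. As in Section 2 of MMMV, the $f_j$ are defined on the whole plane. Smaller domains are treated in Remark 2.3. Given $\epsilon>0$ and weights $w_j\in(0,\infty]$, let

$$w(z):=\big[f_0(z)/w_0\ \ \cdots\ \ f_m(z)/w_m\big]^{\mathrm T},\qquad \lambda(z):=\sigma_{\min}[F(z)]^2-\epsilon^2\|w(z)\|_1^2 .$$

We take the singular value characterization of Michiels *et al.* (2006) as the definition of the pseudospectrum and its abscissa:

$$\Lambda_\epsilon(F):=\{z:\lambda(z)\le0\},\qquad \alpha_\epsilon(F):=\sup\{\Re z: z\in\Lambda_\epsilon(F)\}.$$

The iteration has a parameter $\gamma>0$. The assumptions are as follows.

**(A1)** The set $\Lambda_\epsilon(F)\cap\{\Re z\ge\delta\}$ is bounded for every $\delta\in\mathbb R$.

**(A2)** At almost every $z$, the function $\lambda$ has a second-order Taylor expansion with $\nabla^2\lambda(z)\preceq\gamma I$.

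Assumption (A1) is that of MMMV. Their parameter is $\gamma=\gamma_\lambda+\epsilon^2\gamma_w$. Here $\gamma_\lambda$ bounds the Hessian of $\sigma_{\min}[F]^2$ from above wherever $\sigma_{\min}[F]$ is simple, and $\gamma_w$ bounds the norm of the Hessian of $\|w\|_1^2$ wherever no $f_j$ vanishes. Thus $\nabla^2\lambda\preceq\gamma I$ outside an exceptional set, which they take to have measure zero (MMMV, Section 2.2). This gives (A2). The measure-zero property is not repeated in the statement of their theorem, but Section 2.3 shows that it cannot simply be omitted.

### 1.2 Literature

The iteration is due to Mengi (2017), to whom MMMV refer for the proofs of both the over-estimation property and the convergence theorem. Over-estimation is derived from Rellich's theorem on analytic eigenvalue curves. A segment is cut where the curves cross, one-sided derivatives are compared at the cuts, and Taylor estimates are joined by induction. Convergence is then treated in further steps (Lemma 3.5 and Theorem 3.6 of that paper). Our comparison is with the preprint text, which argues by contradiction along feasible ascent directions and requires a simple eigenvalue at the limit. The journal version also covers nonsmooth limits.

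The iteration is closely related to the moving balls method of Auslender *et al.* (2010). Bolte & Pauwels (2016) prove convergence of that method for smooth semialgebraic problems, and Liu & Pan (2025) treat upper-$C^2$ constraints. These analyses address more general programs and use constraint qualifications and the Kurdyka–Łojasiewicz property.

The principles behind our lemma are known. A minimum over a compact family of smooth functions is locally concave up to a quadratic (Rockafellar & Wets, 1998, Theorem 10.33). For such functions, a Hessian inequality need only be checked almost everywhere; see Harvey & Lawson (2013a) for a very general version. We prove directly the small part that is needed.

### 1.3 Motivation and outline

Our aim is a proof that can be checked in a page, and Sections 2.1 and 2.2 contain all of it. It needs no eigenvalue curves, Lagrange multipliers or subsequences. Both assertions of the theorem are read off from the single identity (2.6).

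The later sections are supplements. For $F$ defined on the whole plane, Section 3 shows that the iterates themselves converge. It also shows that exact local and vertical searches, started at a rightmost eigenvalue, converge to $\alpha_\epsilon(F)$ when $w$ has no zeros. Section 4 gives a brief proof of the subspace criterion of MMMV.

## 2. The local search

Let $P$ be the compact set of pairs $p=(v,s)\in\mathbb C^n\times\mathbb C^{m+1}$ with $\|v\|=1$ and $|s_0|=\dots=|s_m|=1$. Since $\sigma_{\min}[F]=\min_v\|Fv\|$ and $\|w\|_1=\max_s|s^{\mathrm T}w|$, we have

$$\lambda(z)=\min_{p\in P}\phi_p(z),\qquad \phi_p(z):=\|F(z)v\|^2-\epsilon^2|s^{\mathrm T}w(z)|^2. \tag{2.1}$$

The function $\phi_p(z)$ and all its derivatives in $z$ are jointly continuous in $(z,p)$. In particular, $\lambda$ is continuous. We call $p$ *active* at $z$ if $\phi_p(z)=\lambda(z)$.

Start from $z_0\in\Lambda_\epsilon(F)$. Given $z_k$, choose any $p_k$ active at $z_k$, put $\lambda_k:=\lambda(z_k)$ and $g_k:=\nabla\phi_{p_k}(z_k)$, and set

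$$z_{k+1}:=z_k+\frac{r_ke-g_k}{\gamma},\qquad r_k:=\sqrt{\|g_k\|^2-2\gamma\lambda_k}. \tag{2.2}$$

If $\lambda$ is differentiable at $z_k$, then $g_k=\nabla\lambda(z_k)$, because $\phi_{p_k}-\lambda$ has a minimum there. MMMV ensure differentiability by assuming that $\sigma_{\min}[F(z_k)]$ is simple and $f_j(z_k)\ne0$ for all $j,k$. In that case (2.2) is exactly their recurrence (2.5). We do not need these two assumptions.

### 2.1 Quadratic over-estimators

**Lemma 2.1 (Over-estimation).** *Suppose that (A2) holds in a neighbourhood of the segment $[a,a+d]$, and let $p$ be active at $a$. Then*

$$\lambda(a+d)\le\lambda(a)+\nabla\phi_p(a)^{\mathrm T}d+\tfrac\gamma2\|d\|^2 .$$

*Proof.* Write $D_hu(z):=[u(z+hd)-2u(z)+u(z-hd)]/h^2$. If $p'$ is active at $z$, then (2.1) and Taylor's theorem give

$$D_h\lambda(z)\le D_h\phi_{p'}(z)\le M. \tag{2.3}$$

By compactness, one constant $M$ serves for all $z$ near the segment and all small $h$.

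Let $\rho\ge0$ be a smooth function of integral one, supported in a small disk about $0$. The convolution $u:=\rho*\lambda$ is smooth. The upper bound (2.3) allows us to apply Fatou's lemma, so for $z$ on the segment (A2) yields

$$d^{\mathrm T}\nabla^2u(z)\,d=\lim_{h\to0}\int\rho(y)\,D_h\lambda(z-y)\,\mathrm dy\le\gamma\|d\|^2 .$$

Hence $u(a+td)-\frac\gamma2\|d\|^2t^2$ is concave for $t\in[0,1]$. As the support of $\rho$ shrinks, $u$ tends to $\lambda$, so $\psi(t):=\lambda(a+td)-\frac\gamma2\|d\|^2t^2$ is concave too. Therefore, for $0<t\le1$,

$$\psi(1)-\psi(0)\le\frac{\psi(t)-\psi(0)}t\le\frac{\phi_p(a+td)-\phi_p(a)}t .$$

Let $t\to0$. $\square$

### 2.2 Convergence

Write $x_k:=\Re z_k$ and $K:=\Lambda_\epsilon(F)\cap\{\Re z\ge x_0\}$. By (A1), the set $K$ is compact.

**Theorem 2.2 (Convergence).** *Assume (A1) and (A2), and let $z_0\in\Lambda_\epsilon(F)$. The iterates (2.2) are well defined and lie in $K$, and $\{x_k\}$ is nondecreasing and convergent. For a constant $R$ independent of $k$,*

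$$0\le-\lambda_k\le R\,(x_{k+1}-x_k),\qquad 0\le\|g_k\|-e^{\mathrm T}g_k\le\gamma\,(x_{k+1}-x_k). \tag{2.4}$$

*In particular, both errors are summable, and*

**(i)** *$\lambda_k\to0$;*

**(ii)** *if $\|g_k\|>L>0$ for all large $k$, then $e^{\mathrm T}g_k/\|g_k\|\to1$.*

*Proof.* Suppose $\lambda_k\le0$, as is true for $k=0$. Then $r_k$ is real and $r_k\ge\|g_k\|$. Lemma 2.1, with the square completed, says that

$$\lambda(z)\le q_k(z):=\frac{\|g_k+\gamma(z-z_k)\|^2-r_k^2}{2\gamma}. \tag{2.5}$$

By (2.2) we have $q_k(z_{k+1})=0$, so $\lambda_{k+1}\le0$. Thus all iterates exist and lie in $\Lambda_\epsilon(F)$.

The first coordinate of (2.2) can be written as

$$\boxed{\ \gamma\,(x_{k+1}-x_k)=\big(r_k-\|g_k\|\big)+\big(\|g_k\|-e^{\mathrm T}g_k\big).\ } \tag{2.6}$$

Both terms on the right are non-negative. Hence $\{x_k\}$ is nondecreasing, the iterates stay in $K$, and $\{x_k\}$ converges. The second estimate in (2.4) follows as well.

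Since $\phi_p(z)$ and $\nabla\phi_p(z)$ are bounded on $K\times P$, there is an $R$ with $r_k\le R$ for all $k$. Using (2.6) again,

$$-2\gamma\lambda_k=(r_k+\|g_k\|)(r_k-\|g_k\|)\le2R\gamma\,(x_{k+1}-x_k),$$

which is the first estimate. The upper bounds in (2.4) telescope. This gives summability and (i), and division of the second estimate by $\|g_k\|>L$ gives (ii). $\square$

Lemma 2.1 and Theorem 2.2 contain Theorems 2.1, 2.5 and 2.6 of MMMV. Part (i) does not need their condition that the gradients be eventually nonzero. The proofs apply unchanged when $F$ has more rows than columns, as happens after restriction to a subspace.

**Remark 2.3 (Local bounds).** For polynomial and delay problems, a Hessian bound is usually available only on a bounded region. Theorem 2.2 remains true if $K$ is compact and analyticity and (A2) hold only on an open set $U\supseteq K$. The one thing to check is that $[z_k,z_{k+1}]\subset U$ whenever $z_k\in K$. On this segment, $q_k\le0$ by convexity and $\Re z\ge x_0$ by (2.6). By Lemma 2.1, every initial piece of the segment that lies in $U$ lies in $K$. A first point outside $U$ would therefore be a limit of points of $K$, which is impossible.

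### 2.3 The exceptional set

When MMMV justify their over-estimators, they use the inequality $\nabla^2\lambda\preceq\gamma I$ at every point where $\lambda$ is twice differentiable. This form of the hypothesis also implies (A2), whatever the size of the exceptional set. Indeed, $\lambda$ is locally concave up to a quadratic by (2.1). Alexandrov's theorem states that such a function has a second-order expansion almost everywhere (see Harvey & Lawson, 2013b, Theorem 1.4).

The bounds $\gamma_\lambda$ and $\gamma_w$ alone do not suffice when $\sigma_{\min}[F]$ is multiple on an open set.

**Example 2.4 (A cycle).** Take

$$F(z)=\operatorname{diag}(z^3,\ z^2,\ z^2,\ 4z+40),$$

with $f_j(z)=z^j$, weights $[1\ \infty\ \infty\ \infty]$ and $\epsilon=42$. The pseudospectrum is bounded, and $\gamma_w=0$. Wherever $\sigma_{\min}[F]$ is simple, its square is locally either $|z|^6$ with $|z|<1$, or $16|z+10|^2$. The corresponding Hessians are at most $30I$ and $32I$, so we may take $\gamma=\gamma_\lambda=32$.

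At $z_0=\frac12$ we have $\lambda_0=\frac1{64}-42^2$, $g_0=\frac3{16}e$ and $335<r_0<336$. Hence $z_1$ is real and $10<z_1<11$. There $4z_1+40<z_1^2$, so $g_1=32(z_1+10)e$ and $r_1=336$. It follows that $z_2=\frac12=z_0$. At both points of this cycle the smallest singular value is simple, no $f_j$ vanishes and the gradient is nonzero. Yet $\lambda_k\not\to0$.

## 3. Limit points and vertical searches

In this section $F$ is square and the $f_j$ are entire. Assumption (A2) may be localized as in Remark 2.3.

### 3.1 Convergence of the iterates

We combine two familiar observations. A bounded sequence whose steps tend to zero has a connected set of limit points, a fact usually credited to Ostrowski. The crossings of a line with the boundary of a pseudospectrum are zeros of a determinant, as in Byers (1988).

**Theorem 3.1.** *Under the assumptions of Theorem 2.2, the sequence $\{z_k\}$ converges to a point $z_*$ with $\lambda(z_*)=0$, and $g_k-r_ke\to0$.*

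*Proof.* Since $\|g_k\|\le r_k\le R$,

$$\gamma^2\|z_{k+1}-z_k\|^2=\|r_ke-g_k\|^2\le2r_k(r_k-e^{\mathrm T}g_k)\le2R\gamma\,(x_{k+1}-x_k)\to0 .$$

The real parts converge. If $\{z_k\}$ does not converge, its limit points therefore fill a vertical segment of positive length, on which $\lambda=0$ by Theorem 2.2. The function

$$Q(z):=\prod_{s\in\{-1,1\}^{m+1}}\det\Big(F(z)^*F(z)-\epsilon^2\Big(\sum_j s_j|f_j(z)|/w_j\Big)^2I\Big)$$

then vanishes on this segment. As a polynomial in the $|f_j|$, it is even in each of them, so $Q$ is real analytic. Thus it vanishes on the whole vertical line. At a zero of $Q$, some singular value of $F(z)$ is at most $\epsilon\|w(z)\|_1$. The line is therefore contained in $\Lambda_\epsilon(F)$, contrary to (A1). $\square$

If $\lambda$ is differentiable at the iterates, every limit point $c$ of $\{r_k\}$ gives a limit $ce$ of gradients. Hence $ce$ belongs to the Clarke generalized gradient of $\lambda$ at $z_*$. In case (ii) of Theorem 2.2 we have $c\ge L>0$, and this is the first-order optimality condition of MMMV.

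### 3.2 Vertical searches

Suppose that $w(z)\ne0$ for all $z$, and put $\sigma(z):=\sigma_{\min}[F(z)]/\|w(z)\|_1$. In exact form, Algorithm 2 of MMMV starts from a rightmost eigenvalue $\zeta_0$ of $F$ and performs two steps for $\ell=1,2,\dots$

1. Run (2.2) from $\zeta_{\ell-1}$, and let $\alpha_\ell$ be the limit of the real parts.
2. Let $\zeta_\ell$ be a global minimizer of $\sigma$ on the line $\Re z=\alpha_\ell$.

The minimizer exists and lies in $\Lambda_\epsilon(F)$, because the line meets $\Lambda_\epsilon(F)$ in a nonempty compact set. The next proof uses the standard maximum modulus argument that locates eigenvalues in components of pseudospectra (compare Boulton *et al.*, 2008).

**Theorem 3.2 (Global convergence).** *Assume (A1) and (A2), that $w$ has no zeros, and that $\zeta_0$ is a rightmost eigenvalue of $F$. Then $\alpha_\ell\to\alpha_\epsilon(F)$. If $\sigma(\zeta_\ell)=\epsilon$ for some $\ell$, then $\alpha_\ell=\alpha_\epsilon(F)$.*

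*Proof.* We claim that if $\alpha>\Re\zeta_0$ and $\sigma\ge\epsilon$ on the line $\Re z=\alpha$, then $\alpha_\epsilon(F)\le\alpha$. Suppose instead that $\hat z\in\Lambda_\epsilon(F)$ lies to the right of this line. For unit vectors $u,v$ and unimodular $s_j$, the function

$$H(z):=\epsilon\,\big(s^{\mathrm T}w(z)\big)\,v^*F(z)^{-1}u$$

is analytic for $\Re z>\Re\zeta_0$ and satisfies $|H|\le\epsilon/\sigma$. Choose $u,v,s$ so that equality holds at $\hat z$. Then $|H(\hat z)|\ge1$. Take a large half-disk that contains $\hat z$ and has its diameter on the line. We have $|H|\le1$ on the diameter and, by (A1), $|H|<1$ on the arc. This contradicts the maximum modulus principle and proves the claim.

Since $\lambda(\zeta_0)<0$, (2.4) gives $\Re\zeta_0<\alpha_1\le\alpha_2\le\dots\le\alpha_\epsilon(F)$. The claim now yields the second assertion. All the local searches stay in one compact set, so a single $R$ serves for all of them, and

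$$|\lambda(\zeta_\ell)|\le R\,(\alpha_{\ell+1}-\alpha_\ell)\to0 .$$

As $\|w\|_1$ is bounded away from zero on that set, $\sigma(\zeta_\ell)\to\epsilon$. With $\alpha:=\lim\alpha_\ell$, we obtain $\sigma(\alpha+\mathrm iy)=\lim\sigma(\alpha_\ell+\mathrm iy)\ge\epsilon$ for every real $y$. The claim gives $\alpha=\alpha_\epsilon(F)$. $\square$

## 4. Subspace restrictions

For a matrix $S$ with orthonormal columns, let $F_S(z):=F(z)S$. Define its pseudospectrum and abscissa as in Section 1.1, with $\sup\emptyset=-\infty$. The following is Theorem 4.3 of MMMV, which extends a result of Kressner & Vandereycken (2014). Our proof condenses that of MMMV by treating both directions at once.

**Theorem 4.1 (Exact restrictions).** *Assume (A1) and $\Lambda_\epsilon(F)\ne\emptyset$. Then $\alpha_\epsilon(F_S)=\alpha_\epsilon(F)$ if and only if, for some rightmost point $z_*$ of $\Lambda_\epsilon(F)$, the column space of $S$ contains a right singular vector for $\sigma_{\min}[F(z_*)]$.*

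*Proof.* A point $z$ lies in $\Lambda_\epsilon(F_S)$ exactly when $\|F(z)v\|\le\epsilon\|w(z)\|_1$ for some unit vector $v$ in the column space of $S$. This set is a closed subset of $\Lambda_\epsilon(F)$. By (A1), the two abscissae agree exactly when it contains a rightmost point $z_*$ of $\Lambda_\epsilon(F)$. Such a point is not interior, so $\epsilon\|w(z_*)\|_1=\sigma_{\min}[F(z_*)]$. The condition on $v$ becomes $\|F(z_*)v\|\le\sigma_{\min}[F(z_*)]$, which characterizes the required singular vectors. $\square$

## 5. Conclusion

Under (A1) and (A2), the convergence theorem follows from two facts. The constraint is a minimum of smooth functions, so a Hessian bound valid almost everywhere keeps the iterates feasible. The gain in the real part at each step bounds both optimality errors, and the total gain is finite. Our statements concern exact searches. We have not analysed inexact searches or the restarted subspace algorithm of MMMV.
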